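# The forward-backward-forward method for quasimonotone variational inequalities in Hilbert spaces: global convergence from the behaviour at one solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Csetnek and Vuong proved that the forward-backward-forward dynamical system and Tseng's relaxed algorithm converge weakly if the operator is Lipschitz continuous, pseudo-monotone and sequentially weak-to-weak continuous on the whole space. Later extensions to quasimonotone operators keep a global assumption in the weak topology. They also require a Minty solution and discreteness of the remaining zeros. We show that, for a Lipschitz continuous operator which is quasimonotone on the feasible set, all these further assumptions can be replaced by a local condition at a single solution. For example, if the linearization at one interior solution has no undamped mode, then both schemes converge weakly to a solution from every starting point. Given a Minty solution, we also prove convergence for all cyclically quasimonotone operators, and whenever a certain exceptional set contains no arc. The last criterion contains the weak convergence theorems just mentioned. A planar example shows that quasimonotonicity and a Minty solution alone do not suffice.

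## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set, and $F:H\to H$ Lipschitz continuous with constant $L>0$. We study the variational inequality VI($F,C$):

Find $p\in C$ such that
$$\langle F(p),z-p\rangle\ge0\quad\forall z\in C.$$

Its solution set is denoted by $\Omega$. The set of *Minty solutions* is
$$\Omega_M:=\{p\in C:\ \langle F(z),z-p\rangle\ge0\ \ \forall z\in C\}.$$

Korpelevich's extragradient method [10] solves monotone problems with two projections per step, and Tseng's forward-backward-forward method [12] needs one. Vuong [13] proved weak convergence of the former for pseudo-monotone, sequentially weak-to-weak continuous operators. Under these two assumptions on all of $H$, Boţ, Csetnek and Vuong [2] proved weak convergence of Tseng's relaxed method and of its continuous counterpart from [1].

Liu and Yang [11] treated quasimonotone, sequentially weak-to-weak continuous operators for which $\Omega_M\neq\emptyset$ and the set
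$$Z:=\{z\in C:\ F(z)=0\}\setminus\Omega_M$$
is finite. The results closest to ours are due to Wang, Liu and Yang [14] for the algorithm, and to Zhang and Liu [15] for the dynamical system. Both assume that $F$ is quasimonotone on $H$, that $\Omega_M\ne\emptyset$, and that $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous. Both also impose a separation condition that makes $Z$ discrete.

In this paper we leave the two schemes unchanged and assume quasimonotonicity on $C$ only. We prove weak convergence to a solution under **any one** of the following hypotheses, whose terms are defined below.

- **(H1)** There is a damped solution.
- **(H2)** $\Omega_M\neq\emptyset$, and the set $S$ of spurious points contains no arc.
- **(H3)** $\Omega_M\neq\emptyset$, and $F$ is cyclically quasimonotone on $C$.

Under (H1), no weak continuity is needed outside an arbitrarily small ball around one solution, and the zeros of $F$ outside this ball are unrestricted. Hypothesis (H2) follows from the assumptions of the weak convergence theorems in [2, 11, 14, 15] described above. Hypothesis (H3) covers every solvable quasiconvex minimization problem with Lipschitz continuous gradient.

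The earlier proofs pass to the limit along one weakly convergent subsequence. We use instead that a trajectory which does not converge in norm must keep moving. This motion produces arcs of weak cluster points (Proposition 2.2). It also constrains $F$ on the segments joining the trajectory to a Minty solution, and hence arbitrarily close to that solution (Proposition 2.3).

We now fix the terminology. For $z,w\in C$ we write
$$z\prec w\quad:\Longleftrightarrow\quad\langle F(z),w-z\rangle>0 .$$
Thus $p\in C$ belongs to $\Omega_M$ exactly when no $z\in C$ satisfies $z\prec p$.

**Definition 1.1.** The operator $F$ is

(a) *pseudo-monotone on $C$*, if $\langle F(z),w-z\rangle\ge0$ implies $\langle F(w),w-z\rangle\ge0$ for $z,w\in C$;

(b) *quasimonotone on $C$*, if $z\prec w$ implies $w\not\prec z$;

(c) *cyclically quasimonotone on $C$* (see [6]), if there is no finite cycle $z_1\prec z_2\prec\dots\prec z_k\prec z_1$.

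Each of (a) and (c) implies (b). Continuity of $F$ gives $\Omega_M\subseteq\Omega$, and equality holds under (a), see [4, Lemma 2.1].

**Definition 1.2.** For $p\in\Omega$ let
$$K:=\{h\in H:\ \langle F(p),h\rangle=0,\ p+\mu h\in C\text{ for some }\mu>0\}.$$
We call $p$ a *damped solution* if, on some set $V=\{z\in C:\|z-p\|\le r\}$ with $r>0$, one can write $F=gG$, where $g:V\to(0,+\infty)$ is arbitrary and $G:V\to H$ satisfies one of the following conditions.

**(D1)** $G$ is sequentially weak-to-weak continuous on $V$, and every $z\in V$ with $\langle G(z),z-p\rangle=0$ lies in $\Omega_M$.

**(D2)** $G$ has a derivative $D$ at $p$, and $\langle Dh,h\rangle>0$ for all $h\in K\setminus\{0\}$.

**(D3)** $G$ has a derivative $D$ at $p$, the set $K$ is a closed subspace, and $D_K:=P_KD|_K$ has no nonzero closed invariant subspace on which $\langle Dh,h\rangle$ vanishes identically.

Here $P_K$ is the projection onto $K$. A derivative is a bounded linear operator $D$ with $G(p+k)=G(p)+Dk+o(\|k\|)$ for $p+k\in V$.

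Condition (D1) is a local relative of Bruck's demipositivity [3]. Its second half is the cutting-plane property studied in [5], which holds for strictly pseudo-monotone and for paramonotone operators. Condition (D2) requires no coercivity. Condition (D3) excludes undamped modes and corresponds to the absence of a unitary part in Foguel's theory of linear contractions [7]. If $p\in\operatorname{int}C$, then $K=H$, and (D3) holds whenever $e^{-tD}h\to0$ for every $h$.

**Lemma 1.1.** *If $F$ is quasimonotone on $C$, then every damped solution $p$ belongs to $\Omega_M$.*

*Proof.* Under (D1), take $z=p$. Otherwise let $c\in C$ and $h:=c-p\neq0$, so that $\langle G(p),h\rangle\ge0$. Suppose that $\langle G(p),h\rangle>0$, or that $h\in K$ and $\langle Dh,h\rangle>0$. Then $p+\mu h\prec c$ for small $\mu>0$, and quasimonotonicity gives $\langle F(c),c-p\rangle\ge0$. This settles (D2).

Under (D3) we have $\langle Dk,k\rangle\ge0$ for $k\in K$, since otherwise $p+\mu k\prec p-\mu k\prec p+\mu k$ for small $\mu>0$. It remains to treat $h\in K$ with $\langle Dh,h\rangle=0$, which implies $(D_K+D_K^*)h=0$. As $K\ne\{0\}$, condition (D3) provides $k\in K\cap(C-p)$ with $\langle Dk,k\rangle>0$. For $\varepsilon\in(0,1)$ the vector $h_\varepsilon:=(1-\varepsilon)h+\varepsilon k$ satisfies $\langle Dh_\varepsilon,h_\varepsilon\rangle=\varepsilon^2\langle Dk,k\rangle>0$. Hence $\langle F(p+h_\varepsilon),h_\varepsilon\rangle\ge0$, and we let $\varepsilon\to0$. ∎

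Let $N_C$ be the normal cone to $C$, and put $\operatorname{res}(y):=\operatorname{dist}(0,F(y)+N_C(y))$ for $y\in C$. Then
$$\langle F(y),y-c\rangle\le\operatorname{res}(y)\,\|y-c\|\quad\forall y,c\in C.\tag{1.1}$$

**Definition 1.3.** A point $u\in C\setminus\Omega_M$ is *spurious* if it is the weak limit of a sequence $(y_n)\subseteq C$ with $\operatorname{res}(y_n)\to0$. The set of these points is $S$. An *arc* is the image of a nondegenerate compact interval under an injective norm-continuous map.

**Proposition 1.1.** *Let $F$ be quasimonotone on $C$.*

*(a) If $F$ is sequentially weak-to-weak continuous on $C$, then $S\subseteq\Omega\setminus\Omega_M$. If $F$ is moreover pseudo-monotone on $C$, then $S=\emptyset$.*

*(b) If $F$ is quasimonotone on $H$ and $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous, then $S\subseteq Z$.*

*Proof.* Let $u$ and $(y_n)$ be as in Definition 1.3, and choose $z\prec u$. There is $\varepsilon>0$ such that, for all large $n$,
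$$\langle F(z'),y_n-z'\rangle>0\quad\text{whenever } z'\in H,\ \|z'-z\|\le\varepsilon.$$

(a) If such a $z'$ lies in $C$, quasimonotonicity and (1.1) give $\langle F(y_n),y_n-z'\rangle\to0$. Apply this to $z$ and to $z+\mu(c-z)$, with $c\in C$ and small $\mu>0$, and subtract. This yields $\langle F(y_n),c-z\rangle\to0$. Hence $\langle F(u),c-z\rangle=0$ for all $c\in C$, and so $u\in\Omega$.

(b) Now $\langle F(y_n),y_n-z'\rangle\ge0$ on the whole ball. Thus $\varepsilon\|F(y_n)\|\le\langle F(y_n),y_n-z\rangle$, and (1.1) gives $F(y_n)\to0$. Therefore $F(u)=0$. ∎

Part (b) is essentially the cluster point lemma of [11, 14, 15]. Since a discrete set contains no arc, the assumptions quoted above from [2, 11, 14, 15] all imply (H2).

## 2. The forward-backward-forward dynamical system

For $\lambda>0$ and $x_0\in H$, consider
$$\begin{cases}y(t)=P_C\big(x(t)-\lambda F(x(t))\big),\\ \dot x(t)+x(t)=y(t)+\lambda\big[F(x(t))-F(y(t))\big],\\ x(0)=x_0.\end{cases}\tag{2.1}$$
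The vector field is globally Lipschitz continuous, so there is a unique solution $x\in\mathcal C^1([0,+\infty),H)$. We isolate the properties that we need, because the algorithm will share them.

**Definition 2.1.** Let $x:[0,+\infty)\to H$ be locally Lipschitz continuous, and let $y:[0,+\infty)\to C$ be measurable and locally bounded. The pair $(x,y)$ is *admissible* if

(i) $-\dot x(t)\in[0,+\infty)\,F(y(t))+N_C(y(t))$ for almost every $t$;

(ii) $\|x(t)-y(t)\|\to0$ and $\operatorname{res}(y(t))\to0$ as $t\to+\infty$;

(iii) $\int_0^{+\infty}\|\dot x\|\,\|x-y\|\,dt<+\infty$.

The next statement uses the standard energy estimate, as in [2, 15].

**Proposition 2.1.** *If $\Omega_M\ne\emptyset$ and $0<\lambda<1/L$, then the pair generated by (2.1) is admissible.*

*Proof.* We have $-\dot x=\lambda F(y)+(x-\lambda F(x)-y)$, and the last term lies in $N_C(y)$. This gives (i) and $\operatorname{res}(y)\le\|\dot x\|/\lambda$. Also $\|\dot x\|\le2\|x-y\|$. For $p\in\Omega_M$ we get $\langle\dot x,y-p\rangle\le0$, so
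$$\tfrac12\tfrac d{dt}\|x-p\|^2\le\langle\dot x,x-y\rangle\le-(1-\lambda L)\|x-y\|^2 .$$
Hence $\|x-y\|$ is square integrable and $x$ is bounded. Then $\dot x$ is bounded, so $\|x-y\|$ is Lipschitz continuous in $t$ and therefore tends to $0$. Properties (ii) and (iii) follow. ∎

*Until Theorem 2.1, we assume that $F$ is quasimonotone on $C$, that $p\in\Omega_M$, and that $(x,y)$ is admissible.* Put
$$e(s):=\sup_{t\ge s}\|x(t)-y(t)\|^2+2\int_s^{+\infty}\|\dot x\|\,\|x-y\|\,dt ,$$
so that $e(s)\to0$. By (i), for almost every $t$ and all $z\in C$,
$$y(t)\not\prec z\quad\Longrightarrow\quad\langle\dot x(t),x(t)-z\rangle\le\|\dot x(t)\|\,\|x(t)-y(t)\|.\tag{2.2}$$
Consequently, $\|x(t)-z\|$ converges whenever $y(t)\not\prec z$ for all large $t$. This applies to every $z\in\Omega_M$, so $x$ and $y$ are bounded.

Let $W$ be the set of weak sequential cluster points of $x(t)$, or equivalently of $y(t)$, as $t\to+\infty$. It is a nonempty subset of $C$, and $W\setminus\Omega_M\subseteq S$. It is closed, because $x$ stays in a bounded subset of a separable subspace, where the weak topology is metrizable. For $q,q'\in\Omega_M$ the function $\langle x(t),q-q'\rangle$ converges, which gives Opial's relation
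$$\langle u-u',q-q'\rangle=0\quad\forall u,u'\in W,\ \forall q,q'\in\Omega_M.\tag{2.3}$$

The following estimate uses a test point that is moved slightly towards the trajectory. It replaces the classical argument for Fejér monotonicity with respect to a ball, which is unavailable if $C$ has empty interior.

**Lemma 2.1.** *There is a nonincreasing function $\delta$ with $\delta(s)\to0$ as $s\to+\infty$ and the following property. Let $z\in C$, $\theta\in(0,1)$, $s\le t$ and $z_s:=(1-\theta)z+\theta y(s)$. If $y(\tau)\not\prec z_s$ for all $\tau\in[s,t]$, then*
$$\theta\|x(t)-x(s)\|^2\le2(1-\theta)\langle x(t)-x(s),z-p\rangle+\delta(s).\tag{2.4}$$

*Proof.* Put $\Delta:=x(t)-x(s)$ and $\nu:=\|x(t)-p\|^2-\|x(s)-p\|^2$. Integrating (2.2) and expanding the squares, we obtain
$$\begin{aligned}e(s)&\ge\|x(t)-z_s\|^2-\|x(s)-z_s\|^2\\&=\theta\|\Delta\|^2-2(1-\theta)\langle\Delta,z-p\rangle+(1-\theta)\nu+2\theta\langle\Delta,x(s)-y(s)\rangle .\end{aligned}$$
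Let $\delta(\sigma)$ be the supremum of $e(s)+|\nu|+2\|\Delta\|\,\|x(s)-y(s)\|$ over all $\sigma\le s\le t$. It tends to $0$, because $\|x(t)-p\|$ converges and $\|x(t)-y(t)\|\to0$. ∎

If $x$ does not converge in norm, then there is $\eta_0>0$ such that every tail of $x$ has diameter greater than $2\eta_0$. In that case the exit time
$$T(s,\eta):=\min\{t\ge s:\ \|x(t)-x(s)\|=\eta\}$$
is finite for all $s\ge0$ and $\eta\in(0,\eta_0]$.

**Proposition 2.2.** *Assume that $x$ does not converge in norm. If $u\in W$ and $z\prec u$, then $W\cap S$ contains an arc on which $\langle\cdot,z-p\rangle$ is not constant.*

*Proof.* Put $4\beta:=\langle F(z),u-z\rangle>0$. Since $y$ is bounded and $F$ is continuous, we can fix $\theta\in(0,1)$ so small that the points $z_s$ of Lemma 2.1 satisfy
$$\big|\langle F(z_s),y(\tau)-z_s\rangle-\langle F(z),y(\tau)-z\rangle\big|\le\beta\quad\forall s,\tau\ge0.$$
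Fix $\eta\in(0,\eta_0]$ with $\eta\|F(z)\|\le\beta$. Choose $t_n\to+\infty$ with $x(t_n)\rightharpoonup u$, and let $I_n:=[t_n,T(t_n,\eta)]$. For large $n$,
$$\langle F(z),y(\tau)-z\rangle\ge2\beta\quad\forall\tau\in I_n.\tag{2.5}$$
Thus $z_s\prec y(\tau)$, and hence $y(\tau)\not\prec z_s$, for all $s,\tau\in I_n$. With $\ell(h):=2\theta^{-1}(1-\theta)\langle h,z-p\rangle$, Lemma 2.1 gives
$$\|x(t)-x(s)\|^2\le\ell\big(x(t)-x(s)\big)+\delta(t_n)/\theta\quad\text{for } s\le t\text{ in }I_n.\tag{2.6}$$

In particular, for large $n$, the continuous function $\tau\mapsto\ell(x(\tau)-x(t_n))$ is at least $\eta^2/2$ at the right endpoint of $I_n$. For $a\in[0,\eta^2/2]$, let $\tau_n(a)$ be the first time in $I_n$ at which it equals $a$. Then $\tau_n$ is increasing, and (2.6) yields
$$\|x(\tau_n(b))-x(\tau_n(a))\|^2\le|b-a|+\delta(t_n)/\theta .$$
After a diagonal extraction, $x(\tau_n(a))\rightharpoonup\gamma(a)\in W$ for every rational $a\in[0,\eta^2/2]$. Weak lower semicontinuity of the norm and (2.5) give
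$$\|\gamma(b)-\gamma(a)\|^2\le|b-a|,\qquad\ell(\gamma(a)-u)=a,\qquad\langle F(z),\gamma(a)-z\rangle\ge2\beta .$$
By the first relation, $\gamma$ extends to a norm-continuous map $[0,\eta^2/2]\to W$, and all three relations persist. By the second, $\gamma$ is injective and $\ell\circ\gamma$ is not constant. By the third, $\gamma$ takes values in $W\setminus\Omega_M\subseteq S$. ∎

**Proposition 2.3.** *Assume that $x$ does not converge in norm. Let $\theta\in(0,1)$ and $z(s):=p+\theta(y(s)-p)$. Then, for every $\varepsilon>0$ and all sufficiently large $s$,*
$$0\le\langle F(z(s)),y(s)-p\rangle\le\varepsilon\|F(z(s))\| .\tag{2.7}$$

*Proof.* The first inequality holds because $p\in\Omega_M$. Let $\eta\in(0,\eta_0]$, and let $s$ be so large that $\delta(s)<\theta\eta^2$ and $e(s)\le\eta^2/4$. Then (2.4) fails for $z=p$ and $t=T(s,\eta)$. Hence $y(\tau)\prec z(s)$ for some $\tau\in[s,T(s,\eta)]$. Quasimonotonicity gives $\langle F(z(s)),y(\tau)-z(s)\rangle\le0$. Since $\|y(s)-y(\tau)\|\le2\eta$, we obtain
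$$(1-\theta)\langle F(z(s)),y(s)-p\rangle=\langle F(z(s)),y(s)-z(s)\rangle\le2\eta\|F(z(s))\| .$$
It remains to choose $\eta\le(1-\theta)\varepsilon/2$. ∎

We can now prove the main result.

**Theorem 2.1.** *Let $F$ be quasimonotone on $C$ and Lipschitz continuous with constant $L$, and let $0<\lambda<1/L$. Assume that one of (H1), (H2), (H3) holds. Then, for every $x_0\in H$, the trajectories $x(t)$ and $y(t)$ of (2.1) converge weakly to the same solution of* VI($F,C$). *If this solution is not in $\Omega_M$, the convergence is strong. The same conclusions hold for every admissible pair.*

*Proof.* By Lemma 1.1, $\Omega_M\neq\emptyset$ in all three cases. By Proposition 2.1, it is enough to treat an admissible pair. If $x$ converges in norm, its limit lies in $\Omega$ by (1.1).

Assume from now on that $x$ does not converge in norm. It suffices to show that $W$ is a singleton. Indeed, $x$ and $y$ then converge weakly to its element, and this element lies in $\Omega_M$ by Proposition 2.2.

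**Case (H1).** Let $p$ be a damped solution. Let $u\in W$, put $h:=u-p$, and choose $t_n\to+\infty$ with $h_n:=y(t_n)-p\rightharpoonup h$. For all sufficiently small $\theta>0$, with a threshold independent of $u$, the points $p+\theta h_n$ and $p+\theta h$ lie in $V$ and the sequence $(G(p+\theta h_n))_n$ is bounded. Inequality (2.7) is unaffected by positive factors, so
$$\lim_{n\to\infty}\langle G(p+\theta h_n),h_n\rangle=0.\tag{2.8}$$
We claim that
$$\langle G(p+\mu h),h\rangle>0\ \text{ for some }\mu\in(0,\theta)\quad\Longrightarrow\quad\limsup_{n\to\infty}\langle G(p+\theta h_n),h\rangle\le0.\tag{2.9}$$
Indeed, the premise and $h_n\rightharpoonup h$ give $p+\mu h\prec p+\theta h_n$ for large $n$. Quasimonotonicity then gives $\langle G(p+\theta h_n),\theta h_n-\mu h\rangle\ge0$, and (2.8) applies.

*Suppose that (D1) holds.* If $\langle F(p+\theta h),h\rangle>0$, then the premise of (2.9) holds by continuity of $F$. Weak continuity of $G$ then gives $\langle G(p+\theta h),h\rangle\le0$, a contradiction. As $p\in\Omega_M$, we conclude that $\langle G(p+\theta h),h\rangle=0$. By (D1), $p+\theta(u-p)\in\Omega_M$ for every $u\in W$. Relation (2.3) now gives $\theta\|u-u'\|^2=0$ for all $u,u'\in W$.

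*Suppose that (D2) or (D3) holds.* By (2.8) and differentiability, $|\langle G(p),h\rangle|=O(\theta)$ as $\theta\to0$. Hence $h\in K$. If $\langle Dh,h\rangle>0$, then $\langle G(p+\mu h),h\rangle>0$ for all small $\mu>0$. In that case (2.9) gives
$$0\ge\limsup_{n\to\infty}\langle G(p+\theta h_n),h\rangle=\theta\langle Dh,h\rangle+o(\theta)\quad\text{as }\theta\to0,$$
which is impossible. Since $p\in\Omega_M$, the form $\langle Dk,k\rangle$ is nonnegative on $K$. Therefore
$$W-p\subseteq\{h\in K:\ \langle Dh,h\rangle=0\}.\tag{2.10}$$
Under (D2), this means that $W=\{p\}$.

Under (D3), let $E\subseteq K$ be the closed linear span of $W-p$. The self-adjoint operator $D_K+D_K^*$ is positive semidefinite, so by (2.10) it vanishes on $E$. Let $k\in K$ be orthogonal to $E$. For small $\mu>0$, the point $z:=p+\mu k$ lies in $V$, and $\langle\cdot,z-p\rangle$ is constant on $W$. Proposition 2.2 therefore excludes $z\prec u$ for every $u=p+h\in W$. This means that
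$$0\ge\langle G(p+\mu k),h-\mu k\rangle=\mu\langle Dk,h\rangle+o(\mu).$$
Applying this to both $k$ and $-k$ gives $\langle Dk,h\rangle=0$. Hence $D_K^*E\subseteq E$. Since $D_K=-D_K^*$ on $E$, the subspace $E$ is invariant under $D_K$, and $\langle Dh,h\rangle$ vanishes on it. By (D3), $E=\{0\}$, that is, $W=\{p\}$.

**Case (H2).** Proposition 2.2 gives $W\subseteq\Omega_M$. By (2.3), $W$ is a singleton.

**Case (H3).** Again it suffices to prove that $W\subseteq\Omega_M$. Suppose that $u\in W$ and $z\prec u$. Choose a neighbourhood $B$ of $z$ in $C$ and $\beta>0$ such that
$$\langle F(z'),u-z'\rangle\ge\beta\|F(z')\|>0\quad\forall z'\in B.\tag{2.11}$$

There are arbitrarily large $s$ such that $y(s)\prec z'$ for some $z'\in B$. Otherwise $\|x(t)-z\|$ would converge, and so would $\langle x(t),z-p\rangle$ for $p\in\Omega_M$. Lemma 2.1, with $\theta$ so small that all $z_s$ lie in $B$, would then show that $x$ satisfies the Cauchy criterion.

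Fix such $s$ and $z'$ with $e(s)<\beta^2$. Let $U$ be the set of endpoints $w_k$ of all chains $z'\prec w_1\prec\dots\prec w_k$ with $k\ge1$. Its complement
$$Q:=C\setminus U=\{w\in C:\ \langle F(c),w-c\rangle\le0\ \ \forall c\in U\cup\{z'\}\}$$
is closed and convex. It contains $y(s)$, since there are no cycles. By (2.11), $\operatorname{dist}(u,Q)\ge\beta$.

Put $\varphi(t):=\operatorname{dist}^2(x(t),Q)$ and $m:=\sup_{t\ge s}\|x(t)-y(t)\|^2$, and consider $t\ge s$. If $y(t)\in Q$, then $\varphi(t)\le m$. If $y(t)\in U$, then $y(t)\not\prec P_Q(x(t))$, so (2.2) gives $\dot\varphi\le2\|\dot x\|\,\|x-y\|$ at almost every such $t$. Thus $\max\{\varphi,m\}$ equals $m$ at time $s$, and its derivative is at most $2\|\dot x\|\,\|x-y\|$ almost everywhere on $[s,+\infty)$. It follows that $\varphi(t)\le e(s)$ for all $t\ge s$. Weak lower semicontinuity gives $\operatorname{dist}^2(u,Q)\le e(s)<\beta^2$, a contradiction. ∎

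**Remark 2.1.** By Proposition 1.1(a), case (H2) contains [2, Theorem 2.1]. It also shows that pseudo-monotonicity and weak continuity are needed there only on $C$. In the setting of [15], it allows any set $Z$ without arcs, for instance any countable or totally disconnected set.

**Example 2.1.** Let $F(x)=g(x)(Mx+b)$ be Lipschitz continuous, where $M$ is a bounded monotone linear operator and $g\ge0$. Then $F$ is quasimonotone. In [2] this class is treated for positive, weakly continuous $g$.

Let $p\in\Omega$, assume only that $g>0$ near $p$, and take $G(x)=Mx+b$. Then (D2) holds if $\langle Mh,h\rangle>0$ for $h\neq0$. Condition (D3) holds if $p\in\operatorname{int}C$ and $M$ has the saddle point form
$$M(\xi,\zeta)=(A\xi+B^*\zeta,\,-B\xi),$$
with $\langle A\xi,\xi\rangle>0$ for $\xi\ne0$ and $B^*$ injective. Indeed, the quadratic form of $M$ vanishes only when $\xi=0$, and invariance then forces $B^*\zeta=0$.

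For a concrete case, take $C=H=\ell_2$ with standard basis $(e_n)$, let $b=0$ and $\langle Mh,h\rangle>0$ for $h\ne0$, and put
$$g(x)=\frac1{1+\|x\|}\min\Big\{1,\ \inf_{n\ge2}\Big(\tfrac1n+\operatorname{dist}\big(x,e_n+[0,1]e_1\big)\Big)\Big\}.$$
The distance in this formula is at least $|1-\langle x,e_n\rangle|$, which tends to $1$. So $g>0$, and $F$ is pseudo-monotone. It is Lipschitz continuous as a product of two bounded Lipschitz maps. For $a\in(0,1]$ we have $ae_1+e_n\rightharpoonup ae_1$ and $F(ae_1+e_n)\to0$, while $F(ae_1)\neq0$. Thus the continuity assumptions of [2, 11, 14, 15] fail, and so does (H2). Theorem 2.1 applies through (H1).

**Example 2.2.** Let $F=\nabla f$ be Lipschitz continuous, where $f$ is quasiconvex on $C$ and attains its minimum there. Then $z\prec w$ implies $f(z)<f(w)$, so (H3) holds. The trajectories converge weakly to a stationary point, which is a minimizer if $f$ is pseudo-convex. For the gradient flow, convergence under quasiconvexity was proved by Goudou and Munier [9]. The set $Q$ in our proof plays the role that sublevel sets play for gradient flows.

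A local condition also suffices for strong convergence.

**Theorem 2.2.** *Let $F$ be quasimonotone on $C$ and Lipschitz continuous with constant $L$, and let $0<\lambda<1/L$. Assume that for some $p\in C$ and some nondecreasing $\psi:(0,+\infty)\to(0,+\infty)$,*
$$\langle F(z),z-p\rangle\ge\psi(\|z-p\|)\quad\text{for all }z\in C\setminus\{p\}\text{ near }p.\tag{2.12}$$
*Then the trajectories of (2.1), and all admissible pairs, converge in norm to a solution.*

*Proof.* For $c\in C\setminus\{p\}$ and small $\mu>0$ we have $p+\mu(c-p)\prec c$. Quasimonotonicity gives $p\in\Omega_M$, so Proposition 2.1 applies. Suppose that $x$ does not converge in norm. For small $\theta$, (2.7) and (2.12) give $\|y(s)-p\|\to0$. Then $x(s)\to p$, a contradiction. The limit is a solution by (1.1). ∎

Condition (2.12) holds, for example, if $p\in\Omega$ and $F$ is strongly pseudo-monotone on a neighbourhood of $p$ in $C$.

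The next example shows that Theorem 2.1 fails if (H1)–(H3) are replaced by $\Omega_M\ne\emptyset$.

**Example 2.3.** Identify $C=H=\mathbb R^2$ with $\mathbb C$, and let
$$F(z)=i\,g(z)z,\qquad g(z)=\min\big\{1,\big|1-|z|^{-1}\big|\big\},\qquad g(0)=1.$$
As a nonnegative multiple of a skew operator, $F$ is quasimonotone, and $\Omega_M=\{0\}$. It is $1$-Lipschitz, because its radial profile $s\mapsto\min\{s,|s-1|\}$ is $1$-Lipschitz and lies between $0$ and $s$. The set $S=Z$ is the unit circle, and $F(z)=iz$ near $0$.

Let $\lambda\in(0,1)$ and $|x_0|>1$. The unit circle consists of equilibria, so $|x(t)|>1$ for all $t$. With $a=\lambda g(x)$ and $b=\lambda g(y)$, system (2.1) reads
$$y=(1-ia)x,\qquad\dot x=-\lambda F(y)=-(ab+ib)x .$$
Writing $x=se^{-i\phi}$, we get $\dot\phi=b$ and $\dot s=-\lambda(s-1)\dot\phi$. Hence
$$s(t)-1=(s(0)-1)\,e^{-\lambda(\phi(t)-\phi(0))}.$$
By Proposition 2.1, $\lambda(s-1)=|x-y|\to0$. Therefore $\phi(t)\to+\infty$, and every point of the unit circle is a cluster point.

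**Remark 2.2.** Let $C=H=\mathbb R^d$, and let $D$ be an invertible monotone matrix. Consider all Lipschitz continuous quasimonotone $F$ with $F(0)=0$ and $F'(0)=D$, and all $\lambda\in(0,1/L)$. *All trajectories converge for all these data if and only if $D$ has no purely imaginary eigenvalue.*

Indeed, the restriction of $D$ to a subspace excluded by (D3) would be skew, so the eigenvalue condition implies (D3). Conversely, suppose that $D\xi=-\omega\zeta$ and $D\zeta=\omega\xi$, with $\omega>0$ and $\xi\neq0$. Then $\langle D\xi,\xi\rangle+\langle D\zeta,\zeta\rangle=0$, so $D+D^*$ vanishes on the plane spanned by $\xi$ and $\zeta$. On this invariant plane, $g(x)Dx$ is $\omega$ times the operator of Example 2.3.

## 3. Tseng's algorithm with relaxation parameters

Explicit discretization of (2.1) gives the relaxed method of [2]. We allow variable stepsizes.

**Algorithm 3.1.** Choose $x_0\in H$. For $n\ge0$, with $\lambda_n>0$ and $\rho_n\ge0$, perform the following steps.

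**Step 1:** $y_n=P_C(x_n-\lambda_nF(x_n))$.

**Step 2:** $x_{n+1}=(1-\rho_n)x_n+\rho_n\big(y_n+\lambda_n(F(x_n)-F(y_n))\big)$.

We assume that there are constants $\lambda_-,\lambda_+$ and $q\in(0,1)$ such that
$$0<\lambda_-\le\lambda_n\le\lambda_+,\qquad\lambda_n\|F(x_n)-F(y_n)\|\le q\|x_n-y_n\|\quad\text{for all large }n,\tag{3.1}$$
$$\limsup_{n\to\infty}\rho_n<\frac2{1+q},\qquad\sum_{n\ge0}\rho_n=+\infty.\tag{3.2}$$

**Proposition 3.1.** *Assume that $\Omega_M\neq\emptyset$ and that (3.1) and (3.2) hold. Then*
$$x(t):=x_n+(t-n)(x_{n+1}-x_n),\qquad y(t):=y_n\qquad(n\le t<n+1)$$
*is an admissible pair.*

*Proof.* Put $r_n:=\|x_n-y_n\|$ and $v_n:=x_n-y_n-\lambda_n(F(x_n)-F(y_n))$. Then
$$x_{n+1}=x_n-\rho_nv_n,\qquad v_n\in\lambda_nF(y_n)+N_C(y_n),$$
which gives property (i). For (ii) and (iii) we may discard finitely many terms. So assume that (3.1) holds and $\rho_n\le\frac2{1+q}-c$ for all $n$, with some $c>0$.

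By (3.1), $(1-q)r_n\le\|v_n\|\le(1+q)r_n$ and
$$2\langle v_n,x_n-y_n\rangle\ge\|v_n\|^2+(1-q^2)r_n^2\ge\frac2{1+q}\|v_n\|^2 .$$
For $p\in\Omega_M$ we have $\langle v_n,y_n-p\rangle\ge0$, and so
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\rho_n\|v_n\|^2 .$$
Hence $\sum_n\rho_nr_n^2<+\infty$.

The function $R(x):=\|x-P_C(x-\lambda_-F(x))\|$ is Lipschitz continuous. We use the standard comparison of residuals (cf. [8]),
$$R(x_n)\le r_n\le(\lambda_+/\lambda_-)R(x_n).\tag{3.3}$$
To verify it, put $a:=x_n-y_n$ and $b:=x_n-P_C(x_n-\lambda_-F(x_n))$. Monotonicity of $N_C$ gives $\langle a/\lambda_n-b/\lambda_-,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|-\|b\|)(\|a\|/\lambda_n-\|b\|/\lambda_-)\le0$, and (3.3) follows.

Since $\|x_{n+1}-x_n\|\le2\rho_nr_n$ and $\rho_n\le2$, there is a constant $\kappa$ with
$$|R(x_{n+1})^2-R(x_n)^2|\le\kappa\rho_nr_n^2 .$$
Thus $R(x_n)$ converges. Its limit is $0$, because $\sum_n\rho_nR(x_n)^2<+\infty$ and $\sum_n\rho_n=+\infty$. By (3.3), $r_n\to0$, and so $\operatorname{res}(y_n)\le\|v_n\|/\lambda_-\to0$.

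Finally, on $(n,n+1)$ we have $\|x-y\|\le3r_n$ and $\|\dot x\|\le2\rho_nr_n$. This proves (ii) and (iii). ∎

**Theorem 3.1.** *Let $F$ be quasimonotone on $C$ and Lipschitz continuous, and let (3.1) and (3.2) hold.*

*(a) Under any one of (H1), (H2), (H3), the sequences $(x_n)$ and $(y_n)$ converge weakly to the same solution of* VI($F,C$). *The convergence is strong if this solution is not in $\Omega_M$.*

*(b) Under (2.12), they converge in norm to a solution.*

*Proof.* In each case $\Omega_M\ne\emptyset$, by assumption, by Lemma 1.1, or by the proof of Theorem 2.2. Apply Theorems 2.1 and 2.2 to the admissible pair of Proposition 3.1. ∎

**Remark 3.1.** For a constant stepsize $\lambda<1/L$ one can take $q=\lambda L$, and then $\frac2{1+q}=2-\frac{2\lambda L}{1+\lambda L}$. Theorem 3.1 therefore contains the underrelaxed, the finite-dimensional and the overrelaxed convergence theorems of [2]. It also replaces $\liminf\rho_n>0$ by $\sum\rho_n=+\infty$.

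The adaptive stepsizes of [2, 11, 14] converge to a positive limit and satisfy $\lambda_{n+1}\|F(x_n)-F(y_n)\|\le\mu\|x_n-y_n\|$ with $\mu<1$. They fulfil (3.1) for every $q\in(\mu,1)$, so the weak convergence theorems for Tseng's method in [11, 14] are contained as well.

**Example 3.1.** The algorithm also fails to converge for the operator of Example 2.3. Take $\rho_n=1$, $\lambda_n=\lambda\in(0,1)$ and $|x_0|>1$. With $a_n=\lambda g(x_n)$ and $b_n=\lambda g(y_n)$, we have $x_{n+1}=(1-a_nb_n-ib_n)x_n$. By induction,
$$|x_{n+1}|-1\ge(1-\lambda b_n)(|x_n|-1)>0 .$$
Proposition 3.1 gives $\lambda(|x_n|-1)=|x_n-y_n|\to0$. Hence $b_n\to0$ and $\sum_nb_n=+\infty$. The angular steps $\arctan\big(b_n/(1-a_nb_n)\big)$ therefore tend to $0$ and have infinite sum, so the iterates accumulate on the whole unit circle. In particular, the restrictions on $Z$ in [11, 14] cannot simply be deleted.

## 4. Conclusions and further research

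For Lipschitz continuous quasimonotone problems, one damped solution forces weak convergence of the forward-backward-forward method from every starting point, in continuous and in discrete time. No global continuity in the weak topology is needed, and the other zeros of the operator are unrestricted. Given a Minty solution, convergence also holds if the operator has no cycles or if its spurious points contain no arc. For unconstrained finite-dimensional problems with an invertible derivative at the solution, the condition on the linearization is exact.

Our arguments do not decide whether weak convergence holds for every solvable problem with a Lipschitz continuous, strictly pseudo-monotone operator, with no further regularity at the solution. It would also be useful to find a version of (D3) for cones $K$ that are not subspaces.
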